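# Determining the Dimensionality of a Regression From the Radii of Scale-Mixture Predictors

Claude

*Autonomous unpublished manuscript*

In a general regression model the response depends on $p$ predictors through $k$ linear combinations. With normal predictors and arbitrary directions, no valid test can establish even that $k>0$ from $o(p^{1/2})$ observations. We show that a varying radius changes this. Suppose that the predictor vector is a scale mixture of normal vectors, such as a multivariate $t$, with an unknown center and an unknown scatter matrix of large effective rank. The joint distribution of the response and the radius defines an integer $\kappa\le k$. We give a procedure that finds $\kappa$, with high probability, from a number of observations that does not depend on $p$. We also prove that, on average over directions, no valid test can establish a dimension above $\kappa$ from $o(p^{1/2})$ observations. For a continuous mixing distribution and an additive error, $\kappa=k$ for every polynomial regression function with $k\le2$, for almost every polynomial of degree at least $k$, and, if the error is normal, for an open dense set of continuous functions. In other models $\kappa$ can be smaller than $k$. A second procedure dispenses with the linearity condition. It is valid for scale mixtures of any symmetric log-concave distribution of large effective rank, and it finds $k$ in the same polynomial models when the scale is unbounded.

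KEY WORDS: Elliptically symmetric distribution; Generalized unimodality; High-dimensional data; Log-concave distribution; Sliced inverse regression; Structural dimension.

## 1. INTRODUCTION

Let $y$ be a response and $\mathbf x$ a vector of $p$ predictors, and suppose that

$$y=f(\beta_1'\mathbf x,\ldots,\beta_k'\mathbf x,\varepsilon),\tag{1}$$

where $f$ is unknown, $\varepsilon$ is independent of $\mathbf x$, and $k$ is as small as possible. This article concerns the number $n$ of observations needed to learn $k$ when $k$ is fixed and $p$ is large.

Li (1991) estimated $k$ by testing the rank of a matrix of slice means, assuming that $\mathbf x$ is normal. Schott (1994) brought in the slice covariance matrices and obtained chi-squared tests for elliptically symmetric $\mathbf x$. Later procedures weakened the distributional assumptions (Velilla 1998; Bura and Cook 2001), let $p$ grow more slowly than $n$ (Zhu, Miao, and Peng 2006), or used the variability of the estimated directions (Luo and Li 2016).

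All of these procedures read $k$ from a matrix that estimates the directions, and directions are expensive. Without sparsity, sliced inverse regression is consistent only if $p/n\to0$ (Lin, Zhao, and Liu 2018). The polynomial-time methods that handle general $f$ need order $p$ observations or more (Damian, Lee, and Bruna 2025). Some scalar quantities can be learned sooner (Kong and Valiant 2018), but with normal predictors even the detection of a linear regression takes order $p^{1/2}$ observations (Ingster, Tsybakov, and Verzelen 2010).

Our starting point is a quantity that Schott had to estimate and remove. When $\mathbf x$ is elliptical, every standardized direction orthogonal to the $k$ relevant ones has the same variance, $\tau_i$, within the $i$th slice of $y$. Under normality $\tau_i=1$. For a multivariate $t$ distribution with $\nu>2$ degrees of freedom, we will see that

$$k\ge(\nu-2)(1-\tau_i)/\tau_i\qquad\text{for every slice }i.\tag{2}$$

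Thus these nuisance parameters carry information about $k$. Moreover, $\tau_i$ is an average over $p-k$ directions, so a large $p$ is no obstacle to its estimation.

We develop this observation into three results, all for predictors whose scatter matrix has large effective rank.

1. For scale mixtures of normal distributions, we find exactly how much of the dimension can be established from a bounded number of observations. It is an integer $\kappa$, which we call the radial dimension. Anything more requires at least order $p^{1/2}$ observations, so there is no intermediate rate.
2. We give a second procedure that is valid for scale mixtures of arbitrary symmetric log-concave distributions. These need not be elliptical and need not satisfy Li's linearity condition.
3. We identify classes of regressions for which the procedures return $k$ itself. For the first procedure with $t$ predictors, these include all five models in Schott's simulation study.

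Neither procedure estimates a direction or a covariance matrix, and neither assumes smoothness or sparsity under the null hypothesis.

The radius has been used before for other purposes. Cook and Weisberg (1991) noted the scalar factor that leads to the $\tau_i$. Bura and Forzani (2015) showed that a Mahalanobis distance enters the sufficient reduction when $\mathbf x$ is elliptical given $y$. The closest work is that of Joshi, Koubbi, Misiakiewicz, and Srebro (2025) and Latourelle-Vigeant and Misiakiewicz (2026). They adjoined the radius to the response and studied the recovery of directions through spherical harmonics of degree 1 and higher. We use only degree 0, which says nothing about the directions. The monotonicity behind our second procedure is the generalized unimodality of Olshen and Savage (1970). Our statistic is an integrated moment criterion of the type introduced by Bierens (1982), and our estimates of the radii rest on the concentration of inner products described by Hall, Marron, and Neeman (2005).

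## 2. RADIAL LAWS AND THE RADIAL DIMENSION

We assume throughout that

$$\mathbf x=\boldsymbol\mu+s\mathbf w,$$

where the scale $s>0$ has distribution $H$ and is independent of $\mathbf w$. The vector $\mathbf w$ has mean $\mathbf 0$ and nonsingular covariance matrix $\boldsymbol\Sigma$. No moments of $s$ are required. We consider two conditions, the first of which implies the second.

- (N) $\mathbf w$ is normal.
- (L) $\mathbf w$ has a log-concave density that is symmetric about $\mathbf 0$.

Condition (N) gives the elliptical families that extend consistently to all dimensions (Kano 1994). The normal distribution has degenerate $H$, and the $t$ distribution has $s^2=\nu/\chi^2_\nu$.

Choose $\mathbf B=(\beta_1,\ldots,\beta_k)$ so that $\mathbf B'\boldsymbol\Sigma\mathbf B=\mathbf I$, and put

$$\boldsymbol\xi=\mathbf B'\mathbf w,\qquad\mathbf t=\mathbf B'(\mathbf x-\boldsymbol\mu)=s\boldsymbol\xi.$$

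We may take $\varepsilon$ to be independent of $(s,\mathbf w)$. Model (1) is then described by an arbitrary Markov kernel $K(A\mid\mathbf t)=\Pr(y\in A\mid\mathbf t)$. When $p$ varies, $K$ and $H$ are held fixed.

For the $t$ distribution, $\tau_i=E(s^2\mid y\in I_i)/E(s^2)$, where $I_i$ is the $i$th slice. Also $E(s^2)=\nu/(\nu-2)$ and $E(s^2\mid\mathbf t)=(\nu+|\mathbf t|^2)/(\nu+k-2)$. Hence $\tau_i\ge(\nu-2)/(\nu+k-2)$, which is (2).

To go beyond (2), we use the whole conditional distribution of $y$ given $s$. We call the family

$$P_s(A)=E\,K(A\mid s\boldsymbol\xi),\qquad s>0,$$

the *radial law* of the regression. Let $\mathbf Z_m$ be standard normal in $\mathbb R^m$. For $m=0,1,\ldots$, define two classes of families $Q=(Q_s)_{s>0}$ of probability distributions on the real line.

- $\mathcal N_m$ consists of the families $Q_s(A)=E\,K_*(A\mid s\mathbf Z_m)$, where $K_*$ is any Markov kernel on $\mathbb R^m$.
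- $\mathcal L_m$ consists of the families for which $s^mQ_s(A)$ is nondecreasing in $s$ for every Borel set $A$.

Both classes increase with $m$, and both are unchanged when $s$ is multiplied by a constant. For $m=0$, each consists of the families that do not depend on $s$.

Under (N), clearly $P\in\mathcal N_k$. Under (L), the density $h$ of $\boldsymbol\xi$ is symmetric and log-concave, so it is nonincreasing along rays from the origin. Because

$$s^kP_s(A)=\int K(A\mid\mathbf t)\,h(\mathbf t/s)\,d\mathbf t,\tag{3}$$

we have $P\in\mathcal L_k$. The same argument shows that $\mathcal N_m\subset\mathcal L_m$. In other words, a response that depends on $k$ combinations cannot leave any set faster than $s^{-k}$ as the scale grows.

Under (N), the *radial dimension* $\kappa$ is the smallest $m$ for which some $Q\in\mathcal N_m$ satisfies $Q_s=P_s$ for $H$-almost every $s$. It depends only on $K$ and $H$, and $\kappa\le k$. For normal predictors $\kappa=0$.

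We say that $H$ is *rich* if its support has an accumulation point in $(0,\infty)$, as is true of every continuous distribution. Define

$$V_A(R)=\int_{|\mathbf t|\le R}K(A\mid\mathbf t)\,d\mathbf t.$$

If there is no error term, this is the volume of the part of the ball of radius $R$ on which $y\in A$.

**Proposition 1.** *Suppose that (N) holds and that $H$ is rich.*

*(a) We have $\kappa\le m$ if and only if $u\mapsto u^{-m/2}P_{u^{-1/2}}(A)$ is completely monotone on $(0,\infty)$ for every Borel set $A$. In particular, $\kappa$ is the same for all rich $H$.*

*(b) If $\kappa\le m\le k$, then $V_A(R)/R^{k-m}$ is nondecreasing in $R$ for every Borel set $A$.*

Part (b) suggests the following condition on $K$.

- ($G_m$) For some bounded open interval $A$, $V_A$ is not identically 0 and $V_A(R)=o(R^{k-m})$ as $R\to\infty$.

Under the assumptions of Proposition 1, ($G_m$) implies that $\kappa>m$.

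## 3. DETERMINING THE DIMENSION

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be a random sample with $n\ge3$. We first estimate the scales, up to a common factor. Let $\mathbf x_a$ and $\mathbf x_b$ be the two predictor vectors that are closest in Euclidean distance, and for $i\ne a,b$ put

$$\hat s_i=|(\mathbf x_i-\mathbf x_a)'(\mathbf x_i-\mathbf x_b)|^{1/2}.$$

For a candidate radial law $Q$, form the residuals

$$e_i(v)=1\{y_i\le v\}-Q_{\hat s_i}\big((-\infty,v]\big).$$

With $\Phi$ denoting the standard normal distribution function, define $T_m\ge0$ by

$$T_m^2=\inf_Q\ \frac1{n^2}\sum_{i,j\ne a,b}\exp\Big\{-\frac12\log^2(\hat s_i/\hat s_j)\Big\}\int e_i(v)e_j(v)\,d\Phi(v).\tag{4}$$

The infimum is taken over $\mathcal N_m$ in the first procedure and over $\mathcal L_m$ in the second. In either case a convex quadratic function is minimized over a convex set, and $p$ enters only through the $\hat s_i$.

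For a given $\alpha\in(0,1)$, we reject the hypothesis $k\le m$ when $T_m$ exceeds

$$c_n=\big[3+\{2\log(1/\alpha)\}^{1/2}\big]\,n^{-1/2}.$$

The estimate of the dimension is the first $m$ that is not rejected. We denote it by $\hat k_N$ for the first procedure and by $\hat k_L$ for the second. Because $T_m$ is nonincreasing in $m$, the estimate exceeds $m$ exactly when $T_m>c_n$.

The accuracy of the $\hat s_i$ is governed by the effective rank

$$q=(\operatorname{tr}\boldsymbol\Sigma)^2/\operatorname{tr}(\boldsymbol\Sigma^2),$$

which is of order $p$ when $\boldsymbol\Sigma$ has a bounded condition number. Put

$$\pi_n=Cn^2\exp\big[-c\,q^{1/4}/\{(k+1)n^{1/2}\}\big],$$

where $C$ and $c$ are positive absolute constants from Appendix Section A.2. For fixed $n$, $\pi_n\to0$ as $q\to\infty$. If the sample is too large for $\pi_n$ to be small, the procedures may be applied to a subsample.

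**Theorem 1.** *Suppose that (N) holds. Then for every $K$, $H$, and $n\ge3$,*

$$\Pr(\hat k_N>\kappa)\le\alpha+\pi_n.$$

*There are also constants $n_0$ and $\lambda>0$, depending only on $K$, $H$, and $\alpha$, such that*

$$\Pr(\hat k_N<\kappa)\le e^{-\lambda n}+\pi_n\qquad(n\ge n_0).$$

Thus $\hat k_N$ is a lower confidence bound for $k$ in every model. A fixed number of observations suffices for it to equal $\kappa$ with high probability, however large $q$ and $p$ may be.

The procedure discards everything about $\mathbf x$ except its radius. The next result shows that nothing is lost by doing so until $n$ reaches order $p^{1/2}$, even if $\boldsymbol\mu$, $\boldsymbol\Sigma$, and $H$ are known.

**Theorem 2.** *Suppose that (N) holds, that $m\ge\kappa$, and that $p\ge n+k+1$. Consider any test that has level $\alpha$ for all models of the form (1) with at most $m$ combinations and the given distribution of $\mathbf x$. Let $\mathbf B=\boldsymbol\Sigma^{-1/2}\mathbf O$, where $\mathbf O$ is uniformly distributed over the $p\times k$ matrices with orthonormal columns. The power of the test against $K$, averaged over $\mathbf O$, is at most*

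$$\alpha+\{kn(n+1)/(p-k)\}^{1/2}.$$

Theorems 1 and 2 give a dichotomy. When $q\to\infty$, the statement $k>m$ can be established from a bounded number of observations if $m<\kappa$. Otherwise it cannot be established from $o(p^{1/2})$ observations. For normal predictors only the second case occurs.

The exponent $1/2$ cannot be increased in general. For $y=\operatorname{sign}(t_1)$ we have $\kappa=0$. Let $\mathbf u_i$ be the unit vector along $\boldsymbol\Sigma^{-1/2}(\mathbf x_i-\boldsymbol\mu)$, and consider $\sum_{i<j}\operatorname{sign}(y_iy_j)\mathbf u_i'\mathbf u_j$. When $k=0$, this has mean 0 and variance $O(n^2/p)$. Under the stated model it has mean of order $n^2/p$ and variance $O(n^2/p+n^3/p^2)$. So $n/p^{1/2}\to\infty$ suffices.

We now drop ellipticity.

**Theorem 3.** *Suppose that (L) holds. Then for every $K$, $H$, and $n\ge3$,*

$$\Pr(\hat k_L>k)\le\alpha+\pi_n.$$

*If ($G_m$) holds and $H$ has unbounded support, then there are constants $n_0$ and $\lambda>0$, depending only on $K$, $H$, and $\alpha$, such that*

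$$\Pr(\hat k_L\le m)\le e^{-\lambda n}+\pi_n\qquad(n\ge n_0).$$

The constants do not depend on the distribution of $\mathbf w$. For example, $\mathbf w$ may be uniformly distributed on any centrally symmetric convex body.

## 4. RESULTS FOR SOME REGRESSION MODELS

It remains to see when the procedures return $k$ itself. In this section $k\ge1$ and

$$y=g(\mathbf t)+\varepsilon.\tag{5}$$

This form is assumed only for the true model. The null hypotheses remain unrestricted.

A polynomial of degree $D$ has a *nonsingular leading form* if the gradient of its homogeneous part of degree $D$ does not vanish on $\mathbb R^k\setminus\{\mathbf 0\}$. This is true for Lebesgue-almost every choice of coefficients.

A continuous function has an *interior extremum* if, on some ball centered at the origin, its maximum or its minimum is not attained on the boundary. Every continuous function that tends to $+\infty$ at infinity has one, as does every nonconstant continuous function with a finite limit at infinity. Such functions form an open set under locally uniform convergence. The set is also dense, because a function can be flattened on a small ball and then given a small bump there.

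We call $\varepsilon$ *light-tailed* if, for every $\eta>0$,

$$\inf_v\ \Pr(\varepsilon>v+\eta)/\Pr(\varepsilon>v)=0,$$

and the same is true of $-\varepsilon$. The infimum is over those $v$ for which the denominator is positive. Normal errors and bounded errors are light-tailed.

**Theorem 4.** *Consider model (5).*

*(a) If $g$ is a nonconstant polynomial, then ($G_0$) holds. If, in addition, $g$ is not a function of a single linear combination, then ($G_1$) holds.*

*(b) If $g$ is a polynomial of degree $D\ge1$ with a nonsingular leading form, then ($G_m$) holds for all $m<\min(k,D)$.*

*(c) If $g$ is continuous and has an interior extremum, $\varepsilon$ is light-tailed, (N) holds, and $H$ is rich, then $\kappa=k$.*

Parts (a) and (b) allow any error distribution. Part (a) says that every polynomial regression that is not a single-index model can be shown not to be one, from a bounded number of observations, under the conditions on $\mathbf x$ given in the next result. That result follows at once from Proposition 1 and Theorems 1, 3, and 4.

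**Corollary 1.** *In model (5), let $g$ be a polynomial with $k\le2$, or a polynomial of degree at least $k$ with a nonsingular leading form. If (N) holds and $H$ is rich, then*

$$\Pr(\hat k_N=k)\ge1-\alpha-e^{-\lambda n}-2\pi_n\qquad(n\ge n_0),$$

*where $n_0$ and $\lambda>0$ depend only on $K$, $H$, and $\alpha$. The same bound holds for $\hat k_L$ if (L) holds and $H$ has unbounded support. It also holds for $\hat k_N$ under the conditions of Theorem 4(c).*

Schott's Model 1 is linear, and his Models 3, 4, and 5 are quadratic with $k=2$, so the corollary applies to them. In his Model 2, $g$ is a multiple of $t_1^{-2}$. Here the distribution of $y$ changes with $s$, so $\kappa=k=1$ for $t$ predictors.

The radial dimension can fall short of $k$, and by Theorem 2 no method can then do better from $o(p^{1/2})$ observations. We give two examples, with $H$ rich.

For $g=t_1t_2+t_3t_4$, the variable $g(\mathbf Z_4)$ has the Laplace distribution, which is that of $\chi^2_2/2$ with a random sign. The model therefore has the same radial law as $y=\pm(t_1^2+t_2^2)/2+\varepsilon$. Thus $\kappa=2$ although $k=4$, and the bound $\min(k,D)$ in part (b) is attained.

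For the convex function $g=t_1+|\mathbf t|/2$ on $\mathbb R^3$, the variable $g(\mathbf Z_3)$ is $\chi_3$ times an independent uniform variable on $(-1/2,3/2)$. Now $\chi_3$ times an independent uniform variable on $(0,1)$ is distributed as $|Z_1|$. So the radial law is that of $y=W|t_1|+\varepsilon$, where $W$ equals $3/2$ or $-1/2$ with probabilities $3/4$ and $1/4$. Here $\kappa=1$ and $k=3$, so part (a) does not extend to convex functions.

Our results concern the dependence of the sample size on $p$. The critical value $c_n$ is conservative, and we make no claim that $n_0$ is small. A sharper calibration of (4) would be needed for routine use.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Suppose that $\kappa\le m$, and let $K_*$ be a kernel on $\mathbb R^m$ with $P_s=E\,K_*(\cdot\mid s\mathbf Z_m)$ for $H$-almost every $s$. For each $A$, both sides are analytic in $s>0$. They agree on the support of $H$ by continuity, and hence everywhere, because $H$ is rich. Therefore

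$$u^{-m/2}P_{u^{-1/2}}(A)=(2\pi)^{-m/2}\int_{\mathbb R^m}K_*(A\mid\mathbf v)\,e^{-u|\mathbf v|^2/2}\,d\mathbf v,\tag{A.1}$$

which is completely monotone.

Conversely, suppose that the left side of (A.1) is completely monotone for every $A$. By Bernstein's theorem it is the Laplace transform of a measure $M_A$ on $[0,\infty)$. By uniqueness, $M_A$ is countably additive in $A$, and $M_{\mathbb R}$ is the image of $(2\pi)^{-m/2}d\mathbf v$ under the map $\mathbf v\mapsto|\mathbf v|^2/2$. The densities of $M_{(-\infty,z]}$ with respect to $M_{\mathbb R}$, for rational $z$, determine a Markov kernel that satisfies (A.1). This proves (a).

For (b), regard $K_*$ as a kernel on $\mathbb R^k$ that ignores the last $k-m$ coordinates. Then $K(A\mid\mathbf t)$ and $K_*(A\mid\mathbf t)$ have the same integral against $e^{-u|\mathbf t|^2}$ for every $u>0$. By the uniqueness of Laplace transforms, they have the same integral over every centered ball. Integrating out the last $k-m$ coordinates gives

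$$\frac{V_A(R)}{R^{k-m}}=b_{k-m}\int_{|\mathbf v|\le R}K_*(A\mid\mathbf v)\Big(1-\frac{|\mathbf v|^2}{R^2}\Big)^{(k-m)/2}d\mathbf v,$$

where $b_j$ is the volume of the unit ball in $\mathbb R^j$. The right side is nondecreasing in $R$.

### A.2 Three Lemmas on the Statistic

Throughout this section (L) holds, $m\le k$, and $\mathcal Q_m$ denotes either $\mathcal N_m$ or $\mathcal L_m$. Multiplying $\mathbf w$ by a constant changes neither $T_m$ nor the joint distribution of $(s,y)$, so we take $\operatorname{tr}\boldsymbol\Sigma=1$.

Let $\|\cdot\|$ be the norm of the complex space $L^2(\Phi\otimes\Phi)$ of functions of $(\omega,v)$. Write

$$\psi_s(\omega)=e^{\mathrm i\omega\log s},\qquad J_y(v)=1\{y\le v\},\qquad F^Q_s(v)=Q_s\big((-\infty,v]\big).$$

Then (4) becomes

$$T_m=\inf_{Q\in\mathcal Q_m}\Big\|\frac1n\sum_{i\ne a,b}\psi_{\hat s_i}\big(J_{y_i}-F^Q_{\hat s_i}\big)\Big\|.$$

Let $T^0_m$ be the same quantity with the true scales $s_i$ and with all $n$ terms included.

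If $Q\in\mathcal L_m$ and $s<s'$, then $Q_{s'}\ge(s/s')^mQ_s$. Hence the total variation distance between $Q_s$ and $Q_{s'}$ is at most $m\log(s'/s)$. Also $\|\psi_s-\psi_{s'}\|\le\log(s'/s)$. It follows that $\psi_sF^Q_s$ and $\psi_s(J_y-F^Q_s)$ have norm at most 1 and are Lipschitz functions of $\log s$ with constant $m+1$.

**Lemma A.1.** *Outside an event of probability at most $\pi_n$, $|T_m-T_m^0|\le(9/4)n^{-1/2}$.*

*Proof.* We use two known results. A log-concave distribution with covariance matrix $\boldsymbol\Sigma$ satisfies a Poincaré inequality with constant $C_P\le C_1\{\operatorname{tr}(\boldsymbol\Sigma^2)\}^{1/2}$ (Lee and Vempala 2024). Under such an inequality, a 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $C_2\exp(-c_2uC_P^{-1/2})$ (Gromov and Milman 1983). The constants are absolute.

Here $C_P\le C_1q^{-1/2}$. Because $E|\mathbf w|^2=1$ and $\operatorname{var}|\mathbf w|\le C_P$, the mean of $|\mathbf w|$ is within $C_P^{1/2}$ of 1. Consequently,

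$$\Pr\big(\big||\mathbf w|-1\big|>u\big)\le C_3\exp(-c_3uq^{1/4}).$$

The same bound applies to $(\mathbf w_i+\mathbf w_j)/2^{1/2}$, which is log-concave with covariance matrix $\boldsymbol\Sigma$.

Take $\delta=1/\{20(k+1)n^{1/2}\}$ and $u=\delta/5$. A union bound and polarization show that, outside an event of probability at most $\pi_n$,

$$\big||\mathbf w_i|^2-1\big|\le\delta\quad\text{and}\quad|\mathbf w_i'\mathbf w_j|\le\delta\qquad\text{for all }i\ne j.\tag{A.2}$$

Assume (A.2). Then $|\mathbf x_i-\mathbf x_j|^2/(s_i^2+s_j^2)$ lies between $.9$ and $1.1$. Label the closest pair so that $s_a\le s_b$. For $i\ne a,b$ we have $.9(s_a^2+s_b^2)\le1.1(s_a^2+s_i^2)$, so that $s_b^2\le(11/7)s_i^2$. Therefore

$$\big|(\mathbf x_i-\mathbf x_a)'(\mathbf x_i-\mathbf x_b)-s_i^2\big|\le\delta(s_i+s_a)(s_i+s_b)\le6\delta s_i^2,$$

and $|\log(\hat s_i/s_i)|\le5\delta$.

For every $Q$, replacing $\hat s_i$ by $s_i$ changes the norm by at most $5(m+1)\delta\le n^{-1/2}/4$. Restoring the two omitted terms changes it by at most $2/n\le2n^{-1/2}$. This proves the lemma.

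**Lemma A.2.** *If some $Q\in\mathcal Q_m$ agrees with $P$ for $H$-almost every $s$, then $\Pr(T_m>c_n)\le\alpha+\pi_n$.*

*Proof.* We have $T_m^0\le\|S\|$, where

$$S=n^{-1}\sum_{i=1}^n\psi_{s_i}(J_{y_i}-F^P_{s_i}).$$

The terms are independent, with mean 0 and mean squared norm at most $1/4$. Hence $E\|S\|\le n^{-1/2}/2$. Changing one observation changes $\|S\|$ by at most $2/n$. The bounded differences inequality (McDiarmid 1989) gives

$$\Pr(\|S\|>n^{-1/2}/2+u)\le\exp(-nu^2/2).$$

Take $u=\{2\log(1/\alpha)/n\}^{1/2}$ and apply Lemma A.1.

Now define

$$\Delta_m=\inf_{Q\in\mathcal Q_m}\big\|E\{\psi_s(F^P_s-F^Q_s)\}\big\|.$$

**Lemma A.3.** *If $\Delta_m\ge\Delta>0$, then there is an $n_0$, depending only on $\Delta$, $m$, $H$, and $\alpha$, such that for $n\ge n_0$,*

$$\Pr(T_m\le c_n)\le\exp\big[-n\Delta^2/\{8(m+2)^2\}\big]+\pi_n.$$

*Proof.* Let $d_n$ be the supremum of $|n^{-1}\sum_i\phi(\log s_i)-E\phi(\log s)|$ over real functions $\phi$ that are bounded by 1 and 1-Lipschitz. This is the bounded Lipschitz distance between an empirical distribution and its limit, so $Ed_n\to0$ at a rate that depends only on $H$.

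Taking inner products with unit vectors, we find that for every $Q\in\mathcal Q_m$,

$$\Big\|n^{-1}\sum_i\psi_{s_i}F^Q_{s_i}-E(\psi_sF^Q_s)\Big\|\le(m+1)d_n.$$

Because $E(\psi_sJ_y)=E(\psi_sF^P_s)$, it follows that $T_m^0\ge\Delta-Y$, where

$$Y=\Big\|n^{-1}\sum_i\psi_{s_i}J_{y_i}-E(\psi_sJ_y)\Big\|+(m+1)d_n.$$

We have $EY\le n^{-1/2}+(m+1)Ed_n$. Choose $n_0$ so that this bound, plus $c_n+(9/4)n^{-1/2}$, is at most $\Delta/2$ for $n\ge n_0$. Outside the event of Lemma A.1, $T_m\le c_n$ then implies that $Y\ge EY+\Delta/2$. Changing one observation changes $Y$ by at most $2(m+2)/n$, and the bounded differences inequality completes the proof.

### A.3 Proof of Theorem 1

The first assertion is Lemma A.2 with $m=\kappa$. The second is trivial if $\kappa=0$. Otherwise, by Lemma A.3, it is enough to show that $\Delta_m>0$ for $m=\kappa-1$. Under (N), $\Delta_m$ depends only on $K$ and $H$.

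Let $\Lambda$ be the distribution of $s\mathbf Z_m$. Let $\mathcal C$ be the set of functions $F(\mathbf z,v)$ in $L^2(\Lambda\otimes\Phi)$ that have a version with values in $[0,1]$ that is nondecreasing in $v$. This set is convex, closed, and bounded, so it is weakly compact. It contains the distribution function of every kernel on $\mathbb R^m$. The map

$$F\mapsto E\{\psi_s(\omega)F(s\mathbf Z_m,v)\}$$

into $L^2(\Phi\otimes\Phi)$ is bounded and linear, so the image of $\mathcal C$ is closed.

If $\Delta_m=0$, some $F\in\mathcal C$ therefore has image $E(\psi_sF^P_s)$. By the uniqueness of Fourier transforms,

$$E\{F(s\mathbf Z_m,v)\mid s\}=F^P_s(v)\qquad\text{for almost every }(s,v).$$

Letting $v\to\pm\infty$ shows that $F(\mathbf z,\cdot)$ has limits 0 and 1 for $\Lambda$-almost every $\mathbf z$. Its right-continuous version then defines a Markov kernel on $\mathbb R^m$ whose radial law agrees with $P$ for $H$-almost every $s$. This contradicts $m<\kappa$.

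### A.4 Proof of Theorem 2

We may assume that $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$, and that the $s_i$ are observed. Let $\mathbf G$ be the $n\times p$ matrix with rows $\mathbf w_i'$, and put $\mathbf U=\mathbf G\mathbf O$. The responses are generated from $\mathbf U$ and the $s_i$ alone. We first bound the mutual information $I(\mathbf G;\mathbf U)$.

For every fixed orthogonal matrix $\mathbf R$, the pairs $(\mathbf G\mathbf R,\mathbf U)$ and $(\mathbf G,\mathbf U)$ have the same distribution. Hence $\mathbf G$ and $\mathbf U$ are conditionally independent given $\mathbf G\mathbf G'$, and $I(\mathbf G;\mathbf U)=I(\mathbf G\mathbf G';\mathbf U)$.

Now $\mathbf G\mathbf G'=\mathbf U\mathbf U'+\mathbf W$, where $\mathbf W$ is independent of $\mathbf U$ and is Wishart with $p-k$ degrees of freedom. Let $\mathcal H(r)$ be the entropy of the standard $n\times n$ Wishart distribution with $r$ degrees of freedom. Then

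$$I(\mathbf G;\mathbf U)=\mathcal H(p)-\mathcal H(p-k).$$

The Wishart density gives

$$\mathcal H(r)=\sum_{j=0}^{n-1}\Big\{\log\Gamma\Big(\frac{r-j}2\Big)-\frac{r-n-1}2\,\Psi\Big(\frac{r-j}2\Big)\Big\}+\frac{nr}2+\text{constant},$$

where $\Psi$ is the digamma function. Because $\Psi'(z)\ge1/z$, we have, for $r\ge n+1$,

$$\mathcal H'(r)=\frac n2-\frac{r-n-1}4\sum_{j=0}^{n-1}\Psi'\Big(\frac{r-j}2\Big)\le\frac{n(n+1)}{2r}.$$

Thus $I(\mathbf G;\mathbf U)\le kn(n+1)/\{2(p-k)\}$.

Let $\Pi$ be the distribution of the data when $\mathbf G$ is replaced by an independent copy after the responses have been generated. By Pinsker's inequality, the distribution of the data, averaged over $\mathbf O$, is within

$$\tfrac12\{kn(n+1)/(p-k)\}^{1/2}\tag{A.3}$$

of $\Pi$ in total variation. Note that $\Pi$ depends on the regression only through the joint distribution of $(s,y)$.

By the definition of $\kappa$, there is a kernel on $\mathbb R^\kappa$ that gives the same distribution of $(s,y)$. With uniformly distributed directions, it produces a mixture of null distributions. The preceding argument, with $\kappa\le k$ in place of $k$, shows that this mixture is also within (A.3) of $\Pi$. The triangle inequality completes the proof.

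### A.5 Proof of Theorem 3

The first assertion is Lemma A.2 with $m=k$. For the second, note that ($G_m$) forces $m<k$. By Lemma A.3, we need a positive lower bound on $\Delta_m$ that is free of the distribution of $\mathbf w$.

The density $h$ of $\boldsymbol\xi$ is log-concave, with mean $\mathbf 0$ and covariance matrix $\mathbf I$. All such densities satisfy

$$\gamma\,1\{|\mathbf t|\le\gamma\}\le h(\mathbf t)\le\gamma^{-1}e^{-\gamma|\mathbf t|}$$

for a constant $\gamma>0$ that depends only on $k$ (see Kim and Samworth 2016, thm. 2).

Let $A$ be the interval in ($G_m$). Choose a smooth function $\phi$, with values in $[0,1]$ and compact support in $A$, such that $K\phi(\mathbf t)=\int\phi(y)K(dy\mid\mathbf t)$ is positive on a set of positive measure. Write $P_s\phi=\int\phi\,dP_s$. By (3) and an integration by parts,

$$\gamma s^{m-k}\int_{|\mathbf t|\le\gamma s}K\phi(\mathbf t)\,d\mathbf t\ \le\ s^mP_s\phi\ \le\ \gamma^{-1}s^{m-k}\int_0^\infty V_A(su/\gamma)e^{-u}\,du.$$

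Neither bound involves $h$. The lower bound is positive for large $s$, and the upper bound tends to 0 by ($G_m$).

Because $H$ has unbounded support, we can therefore find $\eta>0$ and compact intervals $E_1$ and $E_2$ in $(0,\infty)$, not depending on $h$, with the following properties. The interval $E_2$ lies to the right of $E_1$, and the interior of each has positive $H$-probability. Furthermore, $s^mP_s\phi\ge2\eta$ on $E_1$ and $s^mP_s\phi\le\eta$ on $E_2$.

For $l=1,2$, let $a_l$ be a continuous nonnegative function supported in $E_l$ with $E\{a_l(s)\}=1$. Put $a(s)=s^m\{a_1(s)-a_2(s)\}$. Then $E\{a(s)P_s\phi\}\ge\eta$. On the other hand, $E\{a(s)Q_s\phi\}\le0$ for every $Q\in\mathcal L_m$, because $s^mQ_s\phi$ is nondecreasing.

By Fejér's theorem, $a$ is uniformly within $\eta/2$ of a function

$$\tilde a(s)=\int\psi_s(\omega)\,\theta(\omega)\,d\Phi(\omega),$$

where $\theta$ is bounded and has compact support. Also,

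$$P_s\phi-Q_s\phi=\int\zeta(v)\{F^P_s(v)-F^Q_s(v)\}\,d\Phi(v),$$

where $\zeta=-\phi'/\Phi'$ is bounded. Because $|P_s\phi-Q_s\phi|\le1$, the Cauchy–Schwarz inequality gives

$$\eta/2\le\big|E\{\tilde a(s)(P_s\phi-Q_s\phi)\}\big|\le\|\theta\|\,\|\zeta\|\,\big\|E\{\psi_s(F^P_s-F^Q_s)\}\big\|.$$

Hence $\Delta_m\ge\eta/(2\|\theta\|\,\|\zeta\|)$, as required.

### A.6 Proof of Theorem 4

For parts (a) and (b), fix a bounded open interval $A$ for which $V_A$ is not identically 0. For an interval $I$, let $v(I,R)$ be the volume of $\{\mathbf t:|\mathbf t|\le R,\ g(\mathbf t)\in I\}$. Then

$$V_A(R)=E\,v(A-\varepsilon,R).\tag{A.4}$$

*Part (a).* A monic polynomial of degree $D$ in one variable has modulus at most $M$ only within distance $M^{1/D}$ of one of its complex roots. Hence this happens on a set of length at most $2DM^{1/D}$. After a linear change of coordinates, any nonconstant polynomial is a multiple of one that is monic in the first coordinate. Consequently,

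$$v(I,R)\le C_4R^{k-1}\qquad(R\ge1),\tag{A.5}$$

where $C_4$ depends only on $g$ and the length of $I$. Together with (A.4), this gives ($G_0$).

Now suppose that $g$, of degree $D$, is not a function of a single linear combination. Choose a direction in which the leading form of $g$ does not vanish, and then apply an affine shear. This gives coordinates $(u,\mathbf z)\in\mathbb R\times\mathbb R^{k-1}$ in which

$$g=a_0\{u^D+a_2(\mathbf z)u^{D-2}+\cdots+a_D(\mathbf z)\},\qquad a_0\ne0.$$

At least one of the polynomials $a_j$ is nonconstant, because otherwise $g$ would be a function of $u$ alone.

Fix $M>0$ and $\eta>0$, and let $\ell(\mathbf z)$ be the length of $\{u:|g(u,\mathbf z)|\le M\}$. We have seen that $\ell$ is bounded. If $\ell(\mathbf z)\ge\eta$, this set contains a point $u_0$ at distance at least $\eta/(4D)$ from every root of $g(\cdot,\mathbf z)$. The product of the $D$ distances is at most $M/|a_0|$, so each of them is bounded by a constant that does not depend on $\mathbf z$. The roots sum to 0, so $u_0$ and the roots themselves are bounded. Hence so are all of the $a_j(\mathbf z)$.

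Applying (A.5) in $\mathbb R^{k-1}$ to a nonconstant $a_j$, we find that $\{\mathbf z:|\mathbf z|\le R,\ \ell(\mathbf z)\ge\eta\}$ has volume $O(R^{k-2})$. Thus

$$\int_{|\mathbf z|\le R}\ell(\mathbf z)\,d\mathbf z\le b_{k-1}\eta R^{k-1}+O(R^{k-2}).$$

Because $\eta$ and $M$ are arbitrary, $v(I,R)=o(R^{k-1})$ for every bounded interval $I$. By (A.4), (A.5), and dominated convergence, $V_A(R)=o(R^{k-1})$. This is ($G_1$).

*Part (b).* There are positive constants $R_0$ and $c_4$ such that, whenever $R\ge R_0$, each point of the shell $R\le|\mathbf t|\le2R$ satisfies

$$|\partial g/\partial t_j|\ge c_4R^{D-1}\quad\text{for some }j.$$

On a line parallel to the $j$th axis, $g$ is either constant or takes each value at most $D$ times. By a change of variables, the points of the line that satisfy this inequality and have $g\in I$ form a set of length at most $D|I|/(c_4R^{D-1})$. So the part of the shell on which $g\in I$ has volume $O(R^{k-D})$, uniformly over translates of $I$.

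Summing over dyadic shells and using (A.4), we obtain

$$V_A(R)=O(R^{k-D}+\log R).$$

This is $o(R^{k-m})$ when $m<\min(k,D)$.

*Part (c).* By symmetry, suppose that the maximum of $g$ over $|\mathbf t|\le R$ is not attained on the boundary. By continuity there are $R'>R$, $M$, and $\eta>0$ such that $g\le M$ on the shell $R\le|\mathbf t|\le R'$, whereas $g\ge M+\eta$ on a nonempty open subset $O$ of the ball.

For $A=(M+\eta+v,\infty)$ we have

$$V_A(R)\ge\operatorname{vol}(O)\Pr(\varepsilon>v),\qquad V_A(R')-V_A(R)\le b_kR'^{\,k}\Pr(\varepsilon>v+\eta).$$

Because $\varepsilon$ is light-tailed, $v$ can be chosen so that $V_A(R')/V_A(R)$ is arbitrarily close to 1. If $\kappa\le k-1$, however, Proposition 1(b) shows that this ratio is at least $R'/R>1$. Hence $\kappa=k$.
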